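# A Short Proof of the Guarantees for Resilient Maximization over Matroid Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors and actuators selected under a matroid constraint may later fail or be attacked. Tzoumas, Jadbabaie, and Pappas proposed a two-stage greedy algorithm for selecting them against worst-case removals, and bounded its performance in terms of the objective's curvature. We give a short, self-contained proof of their theorem. The proof pairs each selected element with an element of an optimal solution, so that any attack on the algorithm's selection can be copied onto the optimal one. The two surviving sets are then compared term by term. This also strengthens the theorem: the factor $(1-c_f)^3$ for monotone functions becomes $(1-c_f)^2$, and the factor $(1-\kappa_f)/(1+\kappa_f)$ for submodular functions becomes $1-\kappa_f$. Both new factors are tight for the algorithm. Finally, we identify a degenerate case where one term of the original statement needs correcting, and we prove the corrected bound.

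## I. Introduction

Many design tasks call for a few elements out of many:

- (*Control*) a limited number of sensors for estimating a system's state;
- (*Robotics*) one motion for each robot in a team that tracks targets;
- (*Optimization*) a few representative records from each of several data sources.

Each task maximizes a non-decreasing set function $f$ over a matroid $(V,\mathcal I)$. If an attacker sees the selection and then removes part of it, the task becomes

$$
\max_{A\in\mathcal I}\ \ \min_{B\subseteq A,\ B\in\mathcal I'}\ f(A\setminus B), \tag{1}
$$

where $\mathcal I'$ lists the possible removals.

Problem (1) was studied under cardinality constraints in [2]–[4], and under matroid constraints by Tzoumas, Jadbabaie, and Pappas [1]. Their algorithm selects a "bait" $A_1$ of individually valuable elements and completes it with a greedy set $A_2$. Their main theorem bounds its performance using the curvature $\kappa_f$ or the total curvature $c_f$.

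The proof in [1] makes three comparisons: the surviving set with $A_2$, then $A_2$ with the best completion of $A_1$, and finally that completion with the optimum of (1). It uses nine lemmas, a corollary, and three greedy guarantees imported from [5], [6]. Later analyses also pass through $f(A_2)$ [7], [8], and [7, Theorem 10] retains the factor $(1-c_f)^3$ in the single-step case. Better factors have appeared for other algorithms in multi-robot planning: one minus the curvature for a myopic rule [9, Theorem 3], and $1-\kappa_f$ and $(1-c_f)^2$ when the second stage is solved exactly [10].

**Contributions.**

- (*Proof*) We prove the main theorem of [1] from two short lemmas, importing no approximation guarantee. The first lemma pairs the algorithm's output with an optimal solution. Such pairings are classical [5], [11], and [6, Theorem 8.1] uses one for a term-by-term comparison when nothing is removed. Our observation is that the pairing also *maps feasible attacks to feasible attacks*. A single chain of inequalities then gives both bounds that depend on curvature alone. The second lemma is needed only for the bounds that involve the matroids' ranks. It reproves the greedy bounds of [5], replacing their linear programs by one average.
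- (*Bounds*) The same proof yields the stronger factors $1-\kappa_f$ and $(1-c_f)^2$.
- (*Examples*) We show that these factors are tight for the algorithm, and that one term in [1] requires a hypothesis left implicit there.

**Organization of the rest of the paper.** Sections II and III recall the problem and the algorithm. Section IV states the theorem and compares it with [1]. Section V gives the examples, and Section VI concludes. The Appendix contains the proof.

**Notation.** We write $X+v$ for $X\cup\{v\}$, $f(v)$ for $f(\{v\})$, and $f(v\mid X)$ for $f(X+v)-f(X)$.

## II. Resilient Maximization over Matroid Constraints

**Definition 1 (Matroid).** Let $V$ be finite, and let $\mathcal I$ be a non-empty family of subsets of $V$ that is closed under taking subsets. The pair $(V,\mathcal I)$ is a *matroid* if it has the *augmentation property*: whenever $X,Z\in\mathcal I$ and $|X|<|Z|$, some $z\in Z\setminus X$ satisfies $X+z\in\mathcal I$.

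The maximal members of $\mathcal I$ are its *bases*. By augmentation they have a common size, the *rank*. A *uniform* matroid restricts only the size of a set. A *partition* matroid splits $V$ into blocks $V_1,\dots,V_n$, and restricts only the number of elements taken from each block. We call these limits *capacities*, and take each to be at most the size of its block.

**Problem 1 ([1]).** The data are:

- a matroid $(V,\mathcal I)$ of rank $\alpha$;
- a matroid $(V,\mathcal I')$ of rank $\beta$, where either $\mathcal I'$ is uniform, or $\mathcal I$ and $\mathcal I'$ are partition matroids on the same blocks, with capacities $\alpha_j$ and $\beta_j$ respectively;
- a non-decreasing function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$.

The goal is to solve (1). We denote its optimal value by $f^\star$.

## III. Algorithm for Problem 1

**Algorithm 1 ([1]).**

1. Set $A_1\leftarrow\emptyset$ and $A_2\leftarrow\emptyset$.
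2. While some $v\notin A_1$ has $A_1+v\in\mathcal I\cap\mathcal I'$, add to $A_1$ such a $v$ with the largest $f(v)$.
3. While some $v\notin A_1\cup A_2$ has $(A_1\cup A_2)+v\in\mathcal I$, add to $A_2$ such a $v$ with the largest $f(v\mid A_2)$.
4. Return $A=A_1\cup A_2$.

Ties are broken arbitrarily. We call an element *admissible* at a given step if it satisfies the condition of the current loop. By the stopping rule in line 3, the output $A$ is a base of $\mathcal I$.

The pseudo-code in [1] examines the best unexamined element and discards it if it is inadmissible. A discarded element stays inadmissible for the rest of its loop, because $\mathcal I$ and $\mathcal I'$ are closed under subsets. Hence every run of that pseudo-code is a run of Algorithm 1.

## IV. Performance Guarantees for Algorithm 1

### A. Curvature and total curvature

**Definition 2 (Total curvature [6]).** The *total curvature* $c_f$ is the least number in $[0,1]$ such that

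$$
f(v\mid X)\ \ge\ (1-c_f)\,f(v\mid Y)\qquad\text{for all } v\in V \text{ and } X,Y\subseteq V\setminus\{v\}. \tag{2}
$$

**Definition 3 (Submodularity and curvature [5]).** The function $f$ is *submodular* if $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$. Its *curvature* is then

$$
\kappa_f=1-\min_{v:\,f(v)>0}\frac{f(v\mid V\setminus\{v\})}{f(v)}.
$$

For submodular $f$, all marginal gains of $v$ lie between $f(v\mid V\setminus\{v\})$ and $f(v)$, so $c_f=\kappa_f$. We read $(1-e^{-\kappa_f})/\kappa_f$ as $1$ when $\kappa_f=0$.

### B. Performance analysis

**Theorem 1 (Performance of Algorithm 1).** *Run Algorithm 1 on an instance of Problem 1, and let $r=|A_2|$. If $r=0$, then $f^\star=0$ and $A$ is optimal. Otherwise, set*

$$
h=\max\left\{\frac1{1+\beta},\ \frac1r\right\}.
$$

1. *(Approximation performance) We have $A\in\mathcal I$, and the following hold for every $B\subseteq A$ with $B\in\mathcal I'$.*

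   - *If $f$ is submodular and $\mathcal I$ is uniform, then*
   $$
   f(A\setminus B)\ \ge\ \max\left\{1-\kappa_f,\ h\,\frac{1-e^{-\kappa_f}}{\kappa_f}\right\}f^\star. \tag{3}
   $$
   - *If $f$ is submodular and $\mathcal I$ is any matroid, then*
   $$
   f(A\setminus B)\ \ge\ \max\left\{1-\kappa_f,\ \frac{h}{1+\kappa_f}\right\}f^\star. \tag{4}
   $$
   - *For every non-decreasing $f$,*
   $$
   f(A\setminus B)\ \ge\ (1-c_f)^2f^\star. \tag{5}
   $$

2. *(Running time) On every instance, the algorithm uses $O(|V|^2)$ evaluations of $f$.*

**Comparison with the original bounds.** The three factors in [1, Theorem 1] are

$$
\max\{1-\kappa_f,h(\alpha,\beta)\}\frac{1-e^{-\kappa_f}}{\kappa_f},\qquad
\frac{\max\{1-\kappa_f,h(\alpha,\beta)\}}{1+\kappa_f},\qquad
(1-c_f)^3.
$$

The third follows from (5), and the first two follow from (3) and (4) whenever $h\ge h(\alpha,\beta)$.

The statement in [1] defines $h(\alpha,\beta)=\max\{1/(1+\alpha),\,1/(\alpha-\beta)\}$, while its proof and its Fig. 1 have $1/(1+\beta)$ as the first term. Since $r\le\alpha$, our $h$ dominates the first term under both readings. The second term is the subject of the next remark.

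**Remark 1 (The term $1/(\alpha-\beta)$).** This term asserts something only if $\beta<\alpha$, so assume that. If $\mathcal I'$ is uniform, then line 2 stops at $|A_1|=\beta$, by augmentation. In the partition case it stops at $|A_1|=\sum_j\min\{\alpha_j,\beta_j\}$, which equals $\beta$ if $\beta_j\le\alpha_j$ for all $j$. In these cases $r=\alpha-\beta$, and Theorem 1 contains all of [1, Theorem 1].

In the only remaining case, the attacker's capacity in some block exceeds the number of elements that can be selected there. The proof in [1] implicitly excludes this by using $|A_1|=\beta$. Example 2 shows that the bound with $1/(\alpha-\beta)$ can be false in this case. Theorem 1 still applies, with $1/r$ in place of that term, and gives all the other bounds of [1].

## V. Examples

**Example 1 (The factors $1-\kappa_f$ and $(1-c_f)^2$ are tight).** Fix $\gamma\in(0,1)$ and $m\ge2$. Let $V$ be the disjoint union of $Y$ and $Z$, with $|Y|=m$ and $|Z|=2m$. Take uniform matroids with $\alpha=2m$ and $\beta=m$. Define $\varphi_t(0)=0$ and $\varphi_t(k)=1+t(k-1)$ for $k\ge1$, and let

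$$
f(X)=\varphi_\gamma(|X\cap Y|)+\varphi_t(|X\cap Z|).
$$

All singletons have value $1$, so the algorithm may select $A_1=Y$. Removing $A_2$ then leaves $\varphi_\gamma(m)$, whereas selecting $Z$ guarantees $\varphi_t(m)$. The ratio of these values tends to $\gamma/t$ as $m\to\infty$.

- For $t=1$, the function is submodular with $\kappa_f=1-\gamma$, and the limit is $1-\kappa_f$.
- For $t=1/\gamma$, we have $c_f=1-\gamma$, and the limit is $(1-c_f)^2$.

**Example 2 (The correction in Remark 1 is necessary).** Block $V_1$ has three red elements, and four more elements with distinct other colors. Block $V_2$ has three red elements. Red has weight $5/4$, and every other color has weight $1$. Let $f(X)$ be the total weight of the colors present in $X$. This function is submodular, with $\kappa_f=1$.

Take $(\alpha_1,\alpha_2)=(5,1)$ and $(\beta_1,\beta_2)=(2,3)$. Then $\alpha-\beta=1$, so the term $1/(\alpha-\beta)$ would promise the factor $1/2$.

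The bait consists of two red elements of $V_1$ and one of $V_2$. Line 3 selects the last red element of $V_1$, followed by two non-red elements. Removing those two leaves the value $5/4$. But selecting five different colors in $V_1$ shows that $f^\star\ge3$. The ratio is therefore at most $5/12<1/2$.

## VI. Concluding Remarks & Future Work

The guarantees of [1] follow from copying the attack onto an optimal solution. This argument also answers the question in [1] of whether $(1-c_f)^3$ is tight: the exact worst-case factor of Algorithm 1 is $(1-c_f)^2$. Example 1 concerns this algorithm only, and we do not determine the best factor attainable in polynomial time. It would also be useful to know whether the pairing shortens the analysis of the sequential problem in [7].

## Appendix A: Notation

An *initial segment* of $A_1$ or $A_2$ refers to the order of selection, and may be empty. For $a\in A$, let $S_a$ be the set of elements of $A_2$ selected before $a$, and let

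$$
\delta_a=f(a\mid S_a).
$$

In particular, $S_a=\emptyset$ for $a\in A_1$. The two loops then follow one rule: $a$ maximizes $f(\cdot\mid S_a)$ among the admissible elements. Also, $f(S)=\sum_{a\in S}\delta_a$ for every initial segment $S$ of $A_2$.

## Appendix B: Preliminary Lemmas

**Lemma 1 (Pairing).** *There is an injection $\pi:A\to V$ such that:*

- *(a) for each $a\in A$, either $\pi(a)=a$ or $\pi(a)\notin A$;*
- *(b) for each $a\in A$, we have $\pi(a)\notin S_a$ and $f(\pi(a)\mid S_a)\le\delta_a$;*
- *(c) $f(\pi(A\setminus X))\ge f^\star$ for every $X\subseteq A$ with $X\in\mathcal I'$.*

*Proof.* Since $\mathcal I'$ is closed under subsets, the value of a selection $O$ in (1) equals $\min_{X\in\mathcal I'}f(O\setminus X)$. This is non-decreasing in $O$, so some base $O$ is optimal.

List $A$ as $a_1,\dots,a_\alpha$ in order of selection, and put $T_i=\{a_1,\dots,a_{i-1}\}$. We construct a bijection $\pi:A\to O$ that fixes $A\cap O$ pointwise and satisfies

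$$
\pi(a_i)\notin T_i,\qquad T_i+\pi(a_i)\in\mathcal I. \tag{6}
$$

*Partition case.* The bases $A$ and $O$ have equally many elements in each block. Any block-preserving bijection that fixes $A\cap O$ pointwise satisfies (6).

*Uniform $\mathcal I'$.* Define $\pi(a_i)$ for $i=\alpha,\dots,1$ in turn. If $a_i\in O$, then $a_i$ is still unused, by (6) for the larger indices, and we set $\pi(a_i)=a_i$. Otherwise, apply augmentation to $T_i$ and the $i$ unused elements of $O$, and let $\pi(a_i)$ be the resulting element.

Property (a) holds because $\pi$ is a bijection onto $O$ that fixes $A\cap O$.

For (b) and (c), note that membership in $\mathcal I'$ depends only on counts that $\pi$ preserves: the size of a set in the uniform case, and its size in each block in the partition case. So $T_i+\pi(a_i)\in\mathcal I'$ whenever $T_i+a_i\in\mathcal I'$. Together with (6), this shows that $\pi(a_i)$ was admissible when $a_i$ was selected, which gives (b). Likewise, $X\in\mathcal I'$ implies $\pi(X)\in\mathcal I'$, so $f(\pi(A\setminus X))=f(O\setminus\pi(X))\ge f^\star$. ∎

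The bounds in the next lemma, and inequality (7) in its proof, are due to Conforti and Cornuéjols [5]. We finish their uniform case by averaging over a threshold. Averaging such inequalities is a form of dual fitting; see [12] for the case without curvature.

**Lemma 2 (Greedy stage).** *Let $f$ be submodular with $\kappa=\kappa_f>0$, let $r\ge1$, and put $Q=\pi(A_2)$. Then $f(Q)\le(1+\kappa)f(A_2)$. If $\mathcal I$ is uniform, then $f(Q)\le Cf(A_2)$, where $C=\kappa/(1-e^{-\kappa})\ge1$.*

*Proof.* Let $S$ be an initial segment of $A_2$. Using (2) on the left and submodularity on the right,

$$
f(Q)+(1-\kappa)\sum_{a\in S\setminus Q}\delta_a\ \le\ f(Q\cup S)\ \le\ \sum_{a\in S}\delta_a+\sum_{q\in Q\setminus S}f(q\mid S).
$$

Hence

$$
f(Q)\ \le\ \sum_{a\in S\cap Q}\delta_a+\kappa\sum_{a\in S\setminus Q}\delta_a+\sum_{q\in Q\setminus S}f(q\mid S). \tag{7}
$$

*Any matroid.* Take $S=A_2$. By Lemma 1(a), $\pi$ maps $A_2\setminus Q$ onto $Q\setminus A_2$. For $a\in A_2\setminus Q$, submodularity and Lemma 1(b) give $f(\pi(a)\mid A_2)\le\delta_a$. So the last sum in (7) is at most $\sum_{a\in A_2\setminus Q}\delta_a$, and the first claim follows.

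*Uniform matroid.* At each step of line 3, every unselected element is admissible. By submodularity, the gains $\delta_a$ are therefore non-increasing along $A_2$. Let $\mu$ be the last gain.

For $\lambda\ge\mu$, the set $S=\{a\in A_2:\delta_a>\lambda\}$ is a proper initial segment. By Lemma 1(a), $Q$ is disjoint from $A_1$. So each $q\in Q\setminus S$ is admissible at the step following $S$, and $f(q\mid S)\le\lambda$. Since $|Q\setminus S|=r-|S\cap Q|$, inequality (7) gives

$$
f(Q)\ \le\ r\lambda+\sum_{a\in S\cap Q}(\delta_a-\lambda)+\sum_{a\in S\setminus Q}\kappa\,\delta_a. \tag{8}
$$

Take $\lambda=\mu/u$ with $u$ uniformly distributed on $[e^{-\kappa},1]$, so that $\mathbb E\lambda=C\mu$. In expectation, each $a\in A_2$ contributes at most $C(\delta_a-\mu)$ to the two sums in (8):

- if $a\in Q$ or $\delta_a=0$, it never contributes more than $\delta_a-\mu$;
- otherwise, it contributes $\kappa\delta_a$ exactly when $u>\mu/\delta_a$, which has probability at most $(1-\mu/\delta_a)/(1-e^{-\kappa})$.

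Therefore $f(Q)\le Cr\mu+C\sum_{a\in A_2}(\delta_a-\mu)=Cf(A_2)$. ∎

## Appendix C: Proof of Theorem 1

### A. Part 1 (approximation performance)

Feasibility of $A$ was noted in Section III. Since $A_1\in\mathcal I'$, Lemma 1(c) gives

$$
f^\star\le f(\pi(A_2)). \tag{9}
$$

This settles the case $r=0$. Assume $r\ge1$, and let $R=A\setminus B$ be the surviving set.

*Proof of (5).* Order $R$ by listing $R\cap A_2$ in order of selection, followed by $R\cap A_1$. Let $R_a$ be the set of elements that precede $a$ in this list. By (2), Lemma 1(b), and (2) again,

$$
f(a\mid R_a)\ \ge\ (1-c_f)\,\delta_a\ \ge\ (1-c_f)\,f(\pi(a)\mid S_a)\ \ge\ (1-c_f)^2 f(\pi(a)\mid\pi(R_a)). \tag{10}
$$

Sum over $a\in R$. Both ends telescope, giving $f(R)\ge(1-c_f)^2f(\pi(R))$. By Lemma 1(c), $f(\pi(R))\ge f^\star$. ∎

*Proof of the term $1-\kappa_f$ in (3) and (4).* For submodular $f$, each $a$ loses only one factor $1-c_f=1-\kappa_f$ in (10). If $a\in A_2$, then $R_a\subseteq S_a$, so the first inequality needs no factor. If $a\in A_1$, then $S_a=\emptyset$, so the last inequality needs none. Summing as before gives $f(R)\ge(1-\kappa_f)f^\star$. ∎

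*Proof of the terms with $h$ in (3) and (4).* The case $\kappa_f=0$ is covered by the previous bound, so let $\kappa_f>0$. We first show that

$$
f(v)\le f(R)\qquad\text{for every } v\in A_2. \tag{11}
$$

Let $P$ be the longest initial segment of $A_1$ whose elements all have singleton value at least $f(v)$. Since $P+v\subseteq A$, we have $P+v\in\mathcal I$. If also $P+v\in\mathcal I'$, then line 2 would have extended $P$ by an element of value at least $f(v)$, contrary to the choice of $P$. So $P+v\notin\mathcal I'$, and hence $P+v\not\subseteq B$. Thus $R$ contains an element of $P+v$, which proves (11).

By submodularity and (11),

$$
f(A_2)\le\sum_{v\in A_2}f(v)\le r\,f(R),
\qquad
f(A_2)\le f(A_2\setminus B)+\sum_{v\in A_2\cap B}f(v)\le(1+\beta)f(R).
$$

So $f(R)\ge h\,f(A_2)$. Lemma 2 and (9) now give both remaining terms. ∎

### B. Part 2 (running time)

In Algorithm 1, as in the pseudo-code of [1], each of the two loops has at most $|V|$ iterations, and each iteration evaluates $f$ on $O(|V|)$ sets. ∎
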